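# Subset selection for the AR process with lags longer than the sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the lags of a sparse autoregressive (AR) process can be selected when they are longer than the observed series, so that no regression equation is available. They can, provided that there are at least three of them. Suppose that a fixed number $q\ge3$ of lags is placed at random in $\{1,\dots,p\}$ and that $n$ consecutive values are observed. We prove that consistent selection is possible if and only if $p=o\{n(\log n)^{q-1}\}$. The rate is attained by a penalized estimator that knows neither the coefficients nor the number of lags, and it cannot be improved when both are known. For non-random lags we give arithmetic conditions for success and for failure that match up to constants. With two lags and Gaussian errors, selection is impossible as soon as $p/n$ stays above one.

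**Keywords:** autoregressive process, subset selection, maximal order, identifiability, oracle property, geometry of numbers

## 1. Introduction

An autoregressive (AR) process often depends on a few lags scattered over a long range. Finding them is the subset selection problem, which has been treated by search procedures and information criteria (McClave, 1975; Na, 2017) and by penalized estimation (Nardi and Rinaldo, 2011; Sang and Sun, 2015). Each method starts from a maximal order $p$ and cannot find a lag beyond it.

The admissible size of $p$ is therefore a basic issue. Na and Kwon (2018) proved oracle properties of non-convex penalized least squares when $p^2/n\to0$, where $n$ is the length of the series. They tested the method on randomly placed lags, and closed by recommending the largest order that the sample size permits. High-dimensional theory gives error bounds with far fewer regression equations than lags (Basu and Michailidis, 2015; Kazemipour *et al.*, 2017). However, those equations are counted after $p$ initial values, so the series is still longer than the order. This restriction looks unavoidable, since a lag $s\ge n$ does not separate any two observations. We know of no earlier consistency result without it.

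In this paper, we show that the restriction can be removed and determine what replaces it. For $q\ge3$ random lags, the smallest probability of a wrong selection is of order
$$\min\Big\{1,\ \frac{p}{n(\log n)^{q-1}}\Big\},$$
up to a term that tends to zero. In particular, the lags can be recovered exactly when all of them, and all of their pairwise differences, exceed $n$. For $q=2$, a Gaussian process with a lag beyond the sample is exactly imitated by another process with two lags.

The reason for the positive result is that the autocorrelation has a peak at each integer combination $k_1s_1+\dots+k_qs_q$ of the lags. Peaks with $\sum|k_i|$ up to order $\log n$ stand above the noise, and cancellation brings some of them inside the sample. The difficulty is that the vector $k$ of a peak is not observed. We prove that the heights of the peaks determine these vectors when $q\ge3$.

Several ideas come from other areas. We lift the process to a lattice autoregression (Whittle, 1954), as has been done for long filters and systems with several delays (Claerbout, 1998; Yanchuk and Giacomelli, 2014). Recovering a set from its pairwise differences is classical (Rosenblatt and Seymour, 1982), although here those differences need not be visible. Our expansion of the peak heights is of the type studied by Pemantle and Wilson (2004), and our uniqueness argument uses the logarithmic limit set of Bergman (1971).

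Section 2 defines the estimator and Section 3 states the results. Section 4 gives two examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Penalized estimation from the observable autocorrelations

Let $y_1,\dots,y_n$ be observed from the stationary solution of
$$y_t-\mu=\sum_{i=1}^q b_i(y_{t-s_i}-\mu)+\varepsilon_t,\qquad t\in\mathbb Z. \tag{2.1}$$
The lag vector $s=(s_1,\dots,s_q)$ has distinct entries in $\{1,\dots,p\}$, and the target is $\mathcal S=\{s_1,\dots,s_q\}$. We write $|\cdot|$ for the $\ell_1$ norm of a vector and call it the length. For a fixed $\eta\in(0,1)$, the coefficients belong to
$$B_q=\{b\in\mathbb R^q:\ \min_i|b_i|\ge\eta,\ |b|\le1-\eta\}.$$
The second constraint is the stability condition used by Kazemipour *et al.* (2017). Let $\gamma_{s,b}$ and $\rho_{s,b}$ denote the autocovariance and autocorrelation functions of (2.1).

The least squares criterion is an empty sum when $p\ge n$, so we fit autocorrelations instead. Let $N=\lfloor n/2\rfloor$, let $\bar y$ be the sample mean, and put
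$$\hat\gamma(h)=\frac1N\sum_{t=1}^N(y_t-\bar y)(y_{t+h}-\bar y),\qquad \hat\rho(h)=\frac{\hat\gamma(h)}{\hat\gamma(0)},\qquad 0\le h\le N.$$
We define $(\hat s,\hat b)$ as a minimizer of
$$\max_{1\le h\le N}\{\hat\rho(h)-\rho_{s',b'}(h)\}^2+\alpha q' \tag{2.2}$$
over all $q'\ge1$, all lag vectors $s'\in\{1,\dots,p\}^{q'}$ and all $b'\in B_{q'}$. Its set of lags is $\hat{\mathcal S}$.

The non-convex penalties $J_\lambda$ of Na and Kwon (2018) are constant on $[a\lambda,\infty)$ for some $a>0$. Hence, once $a\lambda\le\eta$, the last term of (2.2) equals $\sum_iJ_\lambda(|b_i'|)$ if we take $\alpha=J_\lambda(a\lambda)\asymp\lambda^2$.

## 3. Asymptotic properties

Throughout, $q$, $\eta$ and the law of the errors are fixed, while $p$, $s$ and $b$ may depend on $n$.

### 3.1. Model assumptions

We use (E1) for the positive results and (E2) for the negative ones.

(E1) $\{\varepsilon_t\}$ is a stationary martingale difference sequence with respect to a filtration $\{\mathcal F_t\}$, with $\mathbb E\varepsilon_t^2=\sigma^2>0$, $\mathbb E\varepsilon_t^4<\infty$ and $\mathbb E|\sum_{t=1}^m(\varepsilon_t^2-\sigma^2)|=O(\sqrt m)$.

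(E2) The $\varepsilon_t$ are independent and identically distributed, with mean zero, finite variance and a density of bounded variation.

Gaussian errors satisfy both. By Wu (2005), (E1) follows from the error conditions of Na and Kwon (2018) with four moments, so it allows conditional heteroscedasticity.

For a lag vector $s$, define
$$\mathcal K_s(K,H)=\{k\in\mathbb Z^q:\ |k|\le K,\ |k\cdot s|\le H\}.$$
We consider two conditions on the lags, the second of which involves a constant $c>0$.

(L1) $k\cdot s\ne0$ for all $k\in\mathbb Z^q$ with $0<|k|\le(\log n)^{q+2}$.

(L2) $\mathcal K_s(c\log n,cn)$ spans $\mathbb R^q$.

Condition (L1) keeps different peaks from coinciding, and it holds for all but a vanishing fraction of lag vectors when $p\ge\sqrt n$. Condition (L2) asks for $q$ linearly independent peaks inside the sample.

### 3.2. Oracle property and its converse

**Theorem 1.** *(Oracle property) Let $q\ge3$. There is $c=c(q,\eta)>0$ such that the following holds. Assume (E1), (L1), (L2) and*
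$$n\alpha/\log n\to\infty,\qquad \alpha\le n^{-1/2}. \tag{3.1}$$
*Then, with probability tending to one, every minimizer of (2.2) has $\hat{\mathcal S}=\mathcal S$, and $|\hat b-b|\le1/\log n$ when the lags are listed in the same order. The convergence is uniform in $p$, $\mu$, $s$ and $b\in B_q$.*

Thus the penalized estimator is the one that we would compute if $\mathcal S$ were known. The next theorem shows that (L2) cannot be weakened except in its constants.

**Theorem 2.** *(Converse) Assume (E2), and let $K=(8/\eta)\log n$ with $n$ sufficiently large. Suppose that $\mathcal K_s(K,2n)$ does not span $\mathbb R^q$, as is the case whenever $\max_is_i>2qnK^{q-1}$. Then there are at least $n/K^q$ other sets of positive lags for which, with the same $b\in B_q$, $\mu$ and error law, the distribution of $(y_1,\dots,y_n)$ is within $n^{-2}$ of the true one in total variation.*

**Remark 1.** The value $\alpha=\log(\log p)\log n/n$ used by Na and Kwon (2018) satisfies (3.1) when $\sqrt n\le p\le n^2$.

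**Remark 2.** An exhaustive search is unnecessary. By Lemmas 1 and 2, with probability tending to one, the set $\mathcal H=\{h\le N:|\hat\rho(h)|\ge n^{-1/10}\}$ has $O\{(\log n)^q\}$ elements and contains $|k\cdot s|$ for each $k$ in (L2). Hence $s$ solves $F^Ts=h$ for some $h\in\mathcal H^q$ and some non-singular integer matrix $F$ with entries bounded by $\log n$. Listing these solutions for each dimension $q'\le1/\eta$ gives $(\log n)^{O(1)}$ candidates. The proof of Theorem 1 applies to any list that contains $s$.

### 3.3. The largest order for random lags

Now let $s$ be uniformly distributed over the lag vectors in $\{1,\dots,p\}^q$, independently of the errors. This is the design of Example 2 in Na and Kwon (2018), with $q$ fixed. Put
$$x_n=\frac{p}{n(\log n)^{q-1}}.$$

**Theorem 3.** *(Threshold) Let $q\ge3$, $p\ge\sqrt n$ and $b\in B_q$. There are positive constants $C_1,C_2$, depending only on $q$ and $\eta$, such that the following hold.*

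*(a) Under (E1) and (3.1), $\mathbf P(\hat{\mathcal S}\ne\mathcal S)\le C_1x_n+o(1)$.*

*(b) Under (E2), every selector $\tilde{\mathcal S}$, even one that knows $q$, $b$, $\mu$ and the error law, satisfies $\mathbf P(\tilde{\mathcal S}\ne\mathcal S)\ge C_2\min(1,x_n)-o(1)$. If $x_n\to\infty$, this probability tends to one.*

**Corollary 1.** *In the setting of Theorem 3, under (E1) and (E2), a consistent selector exists if and only if $p=o\{n(\log n)^{q-1}\}$.*

Three lags are needed. For $q=1$ and independent errors, all lags $s_1\ge n$ give the same distribution of the sample. For $q=2$, the obstruction is one backward step of the Durbin–Levinson recursion (Brockwell and Davis, 2006), which acts on the lags as a step of Euclid's algorithm.

**Theorem 4.** *(Two lags) Let $q=2$ and let the errors be independent $N(0,\sigma^2)$. If $s_1<s_2$, $s_2\ge n$ and $s_2\ne2s_1$, then*
$$s'=(s_1,\,s_2-s_1),\qquad b'=\frac{(b_1,\,b_1b_2)}{1-b_2^2},\qquad \sigma'^2=\frac{\sigma^2}{1-b_2^2}$$
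*give the same distribution of $(y_1,\dots,y_n)$. For random lags with $\liminf p/n>1$, no selector is consistent under both $(b,\sigma)$ and $(b',\sigma')$.*

**Remark 3.** For $q\ge3$, the same step replaces the longest lag by its differences with the others, which typically leaves $2q-2>q$ lags. Equivalent Gaussian models of lower order therefore still exist, and sparsity is what singles out the true one.

## 4. Examples

**Example 1.** One hundred consecutive values of the Gaussian process $y_t=0.4y_{t-70}+0.5y_{t-110}+\varepsilon_t$ with $\sigma^2=1$ have the same distribution as those of $y_t=\frac8{15}y_{t-70}+\frac4{15}y_{t-40}+\varepsilon_t$ with $\sigma^2=4/3$. Both processes have two lags, so sparsity cannot separate them.

**Example 2.** Let $m=\lfloor(c\log n-1)/2\rfloor$, choose integers $h_1,h_2,h_3\in[cn/2,cn]$, and put
$$s_1=mh_1+h_2,\qquad s_2=(m+1)h_1+h_2,\qquad s_3=ms_2+h_3.$$
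The first two lags are of order $n\log n$ and the third is of order $n(\log n)^2$. Condition (L2) holds because $h_1=s_2-s_1$, $h_2=(m+1)s_1-ms_2$ and $h_3=s_3-ms_2$. Condition (L1) holds for all but a vanishing fraction of the choices, and Theorem 1 then recovers all three lags.

## 5. Concluding remarks

The largest order that a sample can support depends on the number of lags, and for $q\ge3$ it exceeds the sample size by the factor $(\log n)^{q-1}$. The results are asymptotic. The constant $c$ comes from a compactness argument and is not explicit, so we make no claim about moderate samples. We have not treated a growing number of lags, vanishing coefficients, or two lags with non-Gaussian errors, where higher cumulants may help.

## Appendix

Let $B_q^+$ be the set of positive vectors in $B_q$, and put $\bar b=(|b_1|,\dots,|b_q|)$. We write $b^k=\prod_ib_i^{k_i}$, $e_i$ for the unit vectors, $\mathrm i$ for the imaginary unit and $\|\cdot\|$ for the largest absolute entry of a vector or matrix. The constants $C$ and $c_0$ may change between lines, and $n$ is large.

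Let $\psi_b(k)=b^k|k|!/(k_1!\cdots k_q!)$ if all $k_i\ge0$, and $\psi_b(k)=0$ otherwise. Iterating (2.1) gives
$$y_t-\mu=\sum_k\psi_b(k)\varepsilon_{t-k\cdot s},\qquad \sum_{|k|=j}|\psi_b(k)|\le(1-\eta)^j. \tag{A.1}$$
Consequently $\gamma_{s,b}(0)\ge\sigma^2$ and
$$\gamma_{s,b}(h)=\sigma^2\sum_{k:\,k\cdot s=h}G_b(k),\qquad G_b(k)=\sum_m\psi_b(m)\psi_b(m+k). \tag{A.2}$$
Call $s$ *free* if $k\cdot s\ne0$ for $0<|k|\le(\log n)^2$. Put $c_1=1/\{20\log(1/\eta)\}$, so that $\eta^{|k|}\ge n^{-1/20}$ when $|k|\le c_1\log n$.

**Lemma 1.** *For $b\in B_q$, we have $G_b(k)=\operatorname{sgn}(b)^kG_{\bar b}(k)$ and*
$$|G_b(k)|\ge\eta^{|k|},\qquad 1\le G_b(0)\le\eta^{-2},\qquad \sum_{|k|\ge l}|G_b(k)|\le Ce^{-\eta l},$$
*where $C$ depends only on $\eta$. If $s$ is free and $|k|\le c_1\log n$, then*
$$\rho_{s,b}(k\cdot s)=G_b(k)/G_b(0)+O(1/n). \tag{A.3}$$

**Proof:** All non-zero terms of $G_b(k)$ have the sign $\operatorname{sgn}(b)^k$. The term with $m_i=\max(-k_i,0)$ gives the lower bounds. By (A.1), the tail sum is at most $\sum_{j\ge l}(j+1)(1-\eta)^j$, which gives the upper bounds. If $s$ is free, every other vector contributing to (A.2) at $h=k\cdot s$ has length at least $(\log n)^2-c_1\log n$. This proves (A.3). □

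**Lemma 2.** *Under (E1), $\max_{h\le N}|\hat\rho(h)-\rho_{s,b}(h)|=O_P(\sqrt{\log n/n})$, uniformly in $\mu$, $s$ and $b\in B_q$.*

**Proof:** Take $\mu=0$ and write $y_t=\sum_jw_j\varepsilon_{t-j}$, where $\sum|w_j|\le1/\eta$. Centering changes $\hat\gamma(h)$ by at most $\bar y^2+2|\bar y|\sum_{t\le n}|y_t|/N=O_P(n^{-1/2})$, so it can be ignored.

Fix $i,j$, and put $M_h=\sum_{t=1}^N\{\varepsilon_{t-i}\varepsilon_{t+h-j}-\sigma^2I(h=j-i)\}$. For $h=j-i$, (E1) gives $\mathbb E|M_h|\le C\sqrt n$. For other $h\le N$, $M_h$ is a martingale. The sum of its total and predictable quadratic variations is at most
$$W=2\sum_u\{\varepsilon_u^4+\mathbb E(\varepsilon_u^4\mid\mathcal F_{u-1})\},$$
where $u$ runs over $[1-i,n-i]\cup[1-j,n-j]$. Thus $\mathbb EW\le Cn$. Theorem 2.1 of Bercu and Touati (2008) gives $\mathbf P(|M_h|\ge x,\,W\le y)\le2e^{-x^2/(2y)}$. Taking $y=nz^{3/2}$, we obtain
$$\mathbf P\Big(\max_{h\ne j-i}|M_h|\ge z\sqrt{n\log n}\Big)\le Cz^{-3/2}+2n^{1-\sqrt z/2}.$$
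Integration over $z\ge16$ shows that $\mathbb E\max_h|M_h|\le C\sqrt{n\log n}$. Summing with weights $|w_iw_j|/N$ and using $\gamma_{s,b}(0)\ge\sigma^2$ completes the proof. □

We next describe the decay of $G_b$. For positive $b$ with $|b|<1$, let $r^\pm(\theta)=(b_ie^{\pm\theta_i})_{i\le q}$ and define
$$R_b=\{\theta\in\mathbb R^q:|r^+(\theta)|=|r^-(\theta)|=1\},$$
$$\Lambda_b(\kappa)=\max\{\kappa\cdot\theta:|r^+(\theta)|\le1,\ |r^-(\theta)|\le1\}.$$
Let $\Omega$ be the set of pairs $(b,\kappa)$ such that
$$\kappa=u_0r^+(\theta)-v_0r^-(\theta)\quad\text{for some }\theta\in R_b\text{ and }u_0,v_0>0. \tag{A.4}$$
Finally, let $\mathcal C=\{\kappa\in\mathbb R^q:\min_i\kappa_i\le0\le\max_i\kappa_i\}$.

**Lemma 3.** *(a) The set $\Omega$ is open and contains $(b,\kappa)$ whenever $\kappa\in\mathcal C\setminus\{0\}$. The point $\theta=\theta_b(\kappa)$ in (A.4) is unique and real analytic in $(b,\kappa)$, with $\Lambda_b(\kappa)=\kappa\cdot\theta$ and $\nabla\Lambda_b(\kappa)=\theta$. The map $\theta_b$ sends open sets to open subsets of $R_b$.*

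*(b) Let $\Omega_0\subset\Omega$ be compact and $L\ge1$. There are bounded functions $a_j$ on $\Omega_0$ such that*
$$\log G_b(\tau\kappa)=-\tau\Lambda_b(\kappa)-\frac{q-2}2\log\tau+\sum_{j=0}^{L-1}a_j(b,\kappa)\tau^{-j}+O(\tau^{-L})$$
*as $\tau\to\infty$, uniformly over $(b,\kappa)\in\Omega_0$ with $\tau\kappa\in\mathbb Z^q$.*

**Proof:** (a) The constraint set defining $\Lambda_b$ is compact and strictly convex, and both constraints are strict at $0$. For $\kappa\ne0$, the maximizer is therefore unique and is characterized by the Karush–Kuhn–Tucker conditions. If one multiplier vanishes, all entries of $\kappa$ have the same strict sign. Hence (A.4) holds on $\mathcal C\setminus\{0\}$.

On $R_b$, the matrix $Y=(r^+,-r^-)$ has rank two. Otherwise $r^+=r^-$, so that $\theta=0$ and $|b|=1$. Thus (A.4) implies that $\kappa\neq0$ and that $\theta$ is the maximizer, and it determines $(\theta,u_0,v_0)$. Let $D=\operatorname{diag}(u_0r^++v_0r^-)$. The equations (A.4), together with the two equations of $R_b$, have the non-singular Jacobian
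$$\begin{pmatrix}D&Y\\Y^T&0\end{pmatrix}.$$
The implicit function theorem gives openness and analyticity. The gradient of a support function is its unique maximizer. The last assertion holds because $\kappa$ in (A.4) is continuous in $\theta\in R_b$ for fixed $u_0,v_0$.

(b) Let $Z^\pm(u)$ be independent vectors of independent Poisson processes with rates $r^\pm(\theta)$, where $\theta=\theta_b(\kappa)$. Since each rate vector sums to one,
$$\psi_b(k)e^{\pm k\cdot\theta}=\int_0^\infty\mathbf P\{Z^\pm(u)=k\}\,du.$$
It follows that
$$G_b(\tau\kappa)e^{\tau\Lambda_b(\kappa)}=\tau^2\int_0^\infty\!\!\int_0^\infty\mathbf P\{Z^+(\tau u)-Z^-(\tau v)=\tau\kappa\}\,du\,dv. \tag{A.5}$$
Put $d=|u-u_0|+|v-v_0|$. Since $Y$ has rank two, some coordinate of the random vector has mean at distance at least $c_0\tau d$ from that of $\tau\kappa$. Its variance is at most $C\tau(1+d)$. Bernstein's inequality bounds the integrand by $2\exp\{-c_0\tau d^2/(1+d)\}$. We may therefore insert a smooth cutoff near $(u_0,v_0)$, with exponentially small error.

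By Fourier inversion, the integrand equals $(2\pi)^{-q}\int_{[-\pi,\pi]^q}e^{-\tau\Phi}d\omega$, where
$$\Phi(\omega,u,v)=\sum_j\{ur_j^+(1-e^{\mathrm i\omega_j})+vr_j^-(1-e^{-\mathrm i\omega_j})\}+\mathrm i\kappa\cdot\omega.$$
On the support of the cutoff, $\operatorname{Re}\Phi\ge c_0|\omega|^2$, so we may also cut off $\omega$ near $0$. At $(0,u_0,v_0)$, both $\Phi$ and its gradient vanish. The Hessian there is
$$\begin{pmatrix}D&-\mathrm iY\\-\mathrm iY^T&0\end{pmatrix},$$
with determinant $\det D\cdot\det(Y^TD^{-1}Y)>0$. If the cutoffs are narrow enough, $|\nabla\Phi|$ is at least a constant times the distance to this point, uniformly on $\Omega_0$.

These are the hypotheses of the uniform stationary phase expansion for a complex phase (Hörmander, 1990, Theorem 7.7.5). In $q+2$ variables, it shows that (A.5) equals
$$\tau^{2-(q+2)/2}\Big\{\sum_{j<L}\tilde a_j\tau^{-j}+O(\tau^{-L})\Big\},$$
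with bounded $\tilde a_j$ and with $|\tilde a_0|$ bounded away from zero. Taking the logarithm of the modulus proves (b). □

The next lemma is where three lags are needed. For $q=2$, the set $R_b$ consists of two points.

**Lemma 4.** *Let $q\ge3$ and $b,b'\in B_q^+$, and let $O$ be a non-empty open subset of $R_b$. Then $O$ spans $\mathbb R^q$. If an invertible real matrix $T$ maps $O$ onto an open subset of $R_{b'}$, then $T=\pm\Pi$ and $b'=\Pi b$ for a permutation matrix $\Pi$.*

**Proof:** We may assume that $O$ is connected. Put $b_0=b_0'=-1$. By appending $\theta_0=0$, identify $\mathbb C^q$ with $\mathbb C^{q+1}$ modulo constant vectors, and do the same for $\mathbb R^q$ and $\mathbb Z^q$. Define
$$\tilde V_b=\Big\{\theta\in\mathbb C^q:\sum_{i=0}^qb_ie^{\theta_i}=\sum_{i=0}^qb_ie^{-\theta_i}=0\Big\}.$$
Let $V_b\subset(\mathbb C\setminus\{0\})^q$ be its image under $x_i=e^{\theta_i}$.

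*Step 1: $V_b$ is a connected complex manifold of dimension $q-2$.* The vectors $(b_ix_i)_{i\ge1}$ and $(b_i/x_i)_{i\ge1}$ both sum to one. If they were dependent, every $x_i$ would be $\pm1$, contradicting $|b|<1$. This proves smoothness.

On the part where $x_1=1/b_1$, we have $\sum_{i\ge2}b_ix_i=0$ and $\sum_{i\ge2}b_i/x_i=1-b_1^2\ne0$. The first equation is invariant under scaling and the second is not, so this part has dimension at most $q-3$. It suffices to show that the remainder is connected.

Put $z_i=x_i/x_q$ for $i\ge2$, and let $P(z)=\sum_{i\ge2}b_iz_i$ and $Q(z)=P(z)\sum_{i\ge2}b_i/z_i$. Through $x_q=(1-b_1x_1)/P(z)$, the remainder is isomorphic to the part of the hypersurface
$$b_1x_1^2-\{1+b_1^2-Q(z)\}x_1+b_1=0$$
on which $x_1\ne1/b_1$ and $P(z)\ne0$. The discriminant in $x_1$ is $\{Q-(1-b_1)^2\}\{Q-(1+b_1)^2\}$. It takes both signs for positive $z$, because $Q(1,\dots,1)<(1-b_1)^2$ and $Q\to\infty$ as $z_2\to\infty$. Here we used $q\ge3$.

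A real Laurent polynomial that is a square over $\mathbb C$ is plus or minus a real square, and so cannot change sign. Hence the hypersurface is irreducible, and its Zariski open subsets are connected.

Let $W$ be the component of $\tilde V_b$ containing $O$. Since $V_b$ is connected, the translations by $2\pi\mathrm i\mathbb Z^q$ permute the components transitively. Near a point of $O$, some $q-2$ of the $\theta_i$ are holomorphic coordinates on $W$, and $O$ consists of the real points. Therefore a holomorphic function that vanishes on $O$ vanishes on $W$. In particular,
$$TW\subset\tilde V_{b'}. \tag{A.6}$$

*Step 2: curves going to infinity.* Call $w\in\mathbb Z^{q+1}$ *regular* if its maximum is attained at exactly two indices $i,i'$ and its minimum at exactly two indices $j,j'$. Substitute $x_l=t^{-w_l}\xi_l$ for $0\le l\le q$, with $\xi_l=1$ for $l\ne i,j$. After multiplication by powers of $t$, the two equations become
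$$b_i\xi_i+b_{i'}+O(t)=0,\qquad b_j/\xi_j+b_{j'}+O(t)=0.$$
By the implicit function theorem, they have a non-vanishing holomorphic solution near $t=0$. Hence $W$ contains a curve
$$\theta(\tau)=\tau w+\phi(e^{-\tau}),\qquad \operatorname{Re}\tau\text{ large}, \tag{A.7}$$
where $\phi$ is holomorphic near $0$.

For four distinct indices, let $\mathcal L(i,i';j,j')=\{w:w_i=w_{i'},\,w_j=w_{j'}\}$, a subspace of dimension $q-2$. Every integer vector in such a subspace is a difference of two regular vectors, and these subspaces together span $\mathbb R^q$. We draw three consequences from (A.7).

(i) A linear form that vanishes on $O$ vanishes on $W$, and hence on all regular vectors. Thus $O$ spans $\mathbb R^q$.

(ii) Replacing $\tau$ by $\tau+2\pi\mathrm i$ shows that $W+2\pi\mathrm iw=W$ for regular $w$. The same then holds for every integer vector of every $\mathcal L$.

(iii) If $\sum_{l=0}^qd_le^{\theta_l}=0$ on $W$, the leading terms along (A.7) give $d_i/b_i=d_{i'}/b_{i'}$. Any pair $i,i'$ can occur, so $(d_l)$ is proportional to $(b_l)$.

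*Step 3: $T$ permutes the subspaces $\mathcal L$ and preserves their integer vectors.* Let $\Sigma$ be the closed cone of real vectors whose maximum and minimum are each attained at least twice. For regular $w$, (A.6) shows that $\tau Tw+O(1)$ satisfies both equations of $\tilde V_{b'}$ as $\tau\to+\infty$. Neither equation can have a single dominant term, so $Tw\in\Sigma$.

Positive multiples of regular vectors are dense in $\Sigma$, so $T\Sigma\subset\Sigma$. The cone $\Sigma$ lies in the union of the subspaces $\mathcal L$ and contains an open part of each. Therefore $T$ permutes these subspaces.

Let $w$ be an integer vector in some $\mathcal L$, and let $\theta\in O$. By (ii) and (A.6),
$$\sum_{l=1}^qb_l'e^{(T\theta)_l}e^{2\pi\mathrm i(Tw)_l}=1=\sum_{l=1}^qb_l'e^{(T\theta)_l}.$$
The terms on the right are positive, so $Tw\in\mathbb Z^q$. By symmetry, the same conclusions hold for $T^{-1}$.

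*Step 4: up to sign, $T$ permutes the $q+1$ coordinates.* If $q=3$, the subspaces are three independent lines with primitive generators $e_0+e_i$, $1\le i\le3$. By Step 3, $T$ permutes these generators up to sign, which leaves 48 possible maps. The 24 coordinate permutations and their negatives are 48 distinct maps of this kind, so they include $T$.

If $q\ge4$, every $e_i$ lies in some $\mathcal L$, so $T$ is an automorphism of $\mathbb Z^q$. Its adjoint is an automorphism of the lattice of integer vectors in $\mathbb R^{q+1}$ with sum zero. It permutes the planes $\operatorname{span}(e_i-e_{i'},e_j-e_{j'})$, which are the annihilators of the $\mathcal L$.

A multiple of $e_i-e_{i'}$ lies in $\binom{q-1}2\ge3$ of these planes. Any other vector in one of them has two positive and two negative entries, and lies in at most two. Hence the adjoint permutes the primitive vectors $e_i-e_{i'}$, which form the root system $A_q$. Every linear automorphism of $A_q$ is plus or minus a coordinate permutation (Bourbaki, 2002, Plate I).

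*Step 5: the permutation fixes the index $0$.* Write $(T\theta)_l=\pm\theta_{\pi(l)}$ modulo constants. One of the two equations in (A.6) reads $\sum_lb_l'e^{\theta_{\pi(l)}}=0$ on $W$. By (iii), $(b_l')$ is proportional to $(b_{\pi(l)})$. Each of these vectors has one entry $-1$ and $q\ge3$ positive entries. So they are equal and $\pi(0)=0$. □

For $A\ge1$, let $\mathcal U$ be the compact set of $q\times q$ matrices whose columns have length at most $2A$, and whose first column lies in $\mathcal C$ and has length at least $1/A$.

**Lemma 5.** *Let $q\ge3$. There are a finite set $\mathcal M\subset\mathbb Z^q$ and constants $C,\nu>0$ with the following property. For all $b,b'\in B_q^+$ and $U,U'\in\mathcal U$, we have $(b,Um)\in\Omega$ for $m\in\mathcal M$, and*
$$\Big[|\det U|\min_{\Pi,\pm}\{\|U'\mp\Pi U\|+|b'-\Pi b|\}\Big]^\nu\le C\max_{m\in\mathcal M}|\Lambda_b(Um)-\Lambda_{b'}(U'm)|. \tag{A.8}$$

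**Proof:** By Lemma 3(a) and compactness, there is a closed ball $X$ about $e_1$ such that $(b,Ux)\in\Omega$ for all $b\in B_q^+$, $U\in\mathcal U$ and $x\in X$. For each non-zero integer vector $m$ in the cone over $X$, the function
$$\Delta_m=\Lambda_b(Um)-\Lambda_{b'}(U'm)$$
is analytic near the compact semialgebraic set of all $(b,b',U,U')$. The ring of germs of analytic functions along such a set is Noetherian (Frisch, 1967). Hence a finite subfamily, indexed by $\mathcal M$, has the same common zeros on this set as the whole family.

Consider a common zero with $\det U\ne0$. By homogeneity and continuity, $\Lambda_b(Ux)=\Lambda_{b'}(U'x)$ on $X$. Differentiation in the interior gives
$$U^T\theta_b(Ux)=U'^T\theta_{b'}(U'x).$$
The points $\theta_b(Ux)$ fill an open subset $O$ of $R_b$. Since $O$ spans, $U'$ is invertible. Then $T=(U'^T)^{-1}U^T$ maps $O$ onto an open subset of $R_{b'}$, and Lemma 4 gives $U'=\pm\Pi U$ and $b'=\Pi b$.

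Thus the bracket in (A.8) vanishes wherever the right side does. Łojasiewicz's inequality states that continuous subanalytic functions on a compact subanalytic set with $f^{-1}(0)\subset g^{-1}(0)$ satisfy $|g|^\nu\le C|f|$ for some $C,\nu>0$ (Bierstone and Milman, 1988, Theorem 6.4). This gives (A.8). □

**Lemma 6.** *Let $q\ge3$. There is $c=c(q,\eta)>0$ such that the following holds for large $n$. Let $s$ satisfy (L1) and (L2), and let $b\in B_q$. Let $(s',b')$ have $q'\le q$ lags, with $b'\in B_{q'}$ and*
$$\max_{h\le N}|\rho_{s,b}(h)-\rho_{s',b'}(h)|\le n^{-1/5}. \tag{A.9}$$
*Then $q'=q$ and, after reordering, $s'=s$ and $|b'-b|\le1/\log n$.*

**Proof:** Suppose that $0<|k|\le c_1\log n$ and $|k\cdot s|\le N$. By Lemma 1 and (A.9), $|\rho_{s',b'}(k\cdot s)|\ge\eta^{|k|+2}/2$. The tail bound of Lemma 1 then gives a constant $A=A(\eta)\ge1$ such that
$$k'\cdot s'=k\cdot s\quad\text{for some }k'\in\mathbb Z^{q'}\text{ with }|k'|\le A|k|. \tag{A.10}$$
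This used only that $s$ is free. Take $\mathcal M$ and $\nu$ from Lemma 5 for this $A$, fix an integer $L\ge\nu(q+2)$, and put $M=\max\{q,(L+1)\max_{m\in\mathcal M}|m|\}$. Choose $c$ such that
$$2AMc\le c_1,\qquad Mc\le1/3,\qquad qA^{q-1}c^q\le1.$$
Let $K=c\log n$ and $H=cn$.

*Step 1: $q'=q$ and $s'$ is free.* Take independent $f_1,\dots,f_q\in\mathcal K_s(K,H)$, and let $f_i'$ be given by (A.10). Suppose that the claim fails. Then either the $f_i'$ are dependent, or they form a basis of $\mathbb R^q$ and some integer vector $v$ with $0<|v|\le(\log n)^2$ has $v\cdot s'=0$.

In both cases, Cramer's rule gives integers $d_i$, not all zero, with $|d_i|\le(AK)^{q-1}(\log n)^2$ and $\sum d_if_i'\cdot s'=0$. Then $\sum d_if_i$ is non-zero and orthogonal to $s$, and its length is at most $(\log n)^{q+2}$. This contradicts (L1).

*Step 2: choice of peaks.* Both lag vectors are now free, so (A.10) holds in both directions. Put $H_0=\min(H,\|s\|,\|s'\|)$. One of $\mathcal K_s(K,H_0)$ and $\mathcal K_{s'}(K,H_0)$ spans, either by (L2) or because it contains the unit vectors. The remaining argument uses only this fact and freeness, so we may assume that it is the first.

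Choose independent $f_1,\dots,f_q\in\mathcal K_s(K,H_0)$ with $f_1\cdot s>0>f_2\cdot s$. Starting from $k=0$, add $f_1$ when $k\cdot s\le0$ and add $f_2$ otherwise. This walk is unbounded and keeps $|k\cdot s|\le H_0$. It therefore visits a vector $f$ with $K\le|f|\le2K$.

Let $F$ be a non-singular matrix whose first column is $f$ and whose other columns are among the $f_i$. Applying (A.10) to the columns gives an integer matrix $F'$, with first column $f'$, such that
$$F'^Ts'=F^Ts. \tag{A.11}$$
Applying (A.10) in reverse to $f'$ and using freeness gives $|f|\le A|f'|$. An integer vector $k\notin\mathcal C$ has $|k\cdot s|\ge|s|>H_0$, and likewise for $s'$. Hence $f,f'\in\mathcal C$. Thus $U=F/K$ and $U'=F'/K$ belong to $\mathcal U$, and $|\det U|\ge K^{-q}$.

*Step 3: comparison of heights.* Let $m\in\mathcal M$ and $1\le l\le L+1$. By (A.11), the vectors $lFm$ and $lF'm$ give the same lag, of absolute value at most $MH\le N$. Their lengths are at most $2AMK\le c_1\log n$. Lemma 1 and (A.9) yield
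$$\log\frac{G_{\bar b}(lFm)}{G_{\bar b}(0)}-\log\frac{G_{\bar b'}(lF'm)}{G_{\bar b'}(0)}=O(n^{-3/20}).$$
Apply Lemma 3(b) with $\tau=lK$, and with $\kappa=Um$ and $\kappa=U'm$. The terms in $\log\tau$ cancel, and we obtain
$$lK\{\Lambda_{\bar b}(Um)-\Lambda_{\bar b'}(U'm)\}+\sum_{j=0}^{L-1}d_jl^{-j}=O(K^{-L}),\qquad 1\le l\le L+1,$$
where the $d_j$ do not depend on $l$. The matrix of this linear system has rows $(l,1,l^{-1},\dots,l^{1-L})$, so it is a fixed non-singular matrix of Vandermonde type. Hence the expression in braces is $O(K^{-L})$.

By (A.8) and the choice of $L$, there are a permutation matrix and a sign for which
$$\|U'\mp\Pi U\|+|\bar b'-\Pi\bar b|=O(K^{q-L/\nu})=O(K^{-2}).$$
The integer matrix $F'\mp\Pi F$ then has entries $O(1/K)$, so it is zero. By (A.11), $s'=\pm\Pi s$, and the sign is positive because lags are positive.

*Step 4: signs of the coefficients.* Reorder so that $s'=s$. For each $i$, subtract from $e_i$ a combination of the $f_j$ with even integer coefficients, to obtain $k=\sum t_jf_j$ with $|t_j|\le1$. Then $|k|\le qK$ and $|k\cdot s|\le N$. By Lemma 1, the two autocorrelations at $k\cdot s$ have the signs of $b_i$ and $b_i'$, and absolute values at least $\eta^2n^{-1/20}/2$. By (A.9), the signs agree. Hence $|b'-b|=O(K^{-2})$. □

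**Proof of Theorem 1:** By Lemma 2 and (3.1), $\max_h\{\hat\rho(h)-\rho_{s,b}(h)\}^2<\alpha$ with probability tending to one. On this event, the minimum of (2.2) is less than $\alpha(q+1)$. Every minimizer therefore has at most $q$ lags. Up to lag $N$, its autocorrelations differ from the true ones by at most $(1+\sqrt{q+1})\sqrt\alpha\le n^{-1/5}$. Lemma 6 applies. □

**Proof of Theorem 2:** If $\mathcal K_s(K,2n)$ spans, Cramer's rule gives $\|s\|\le2qnK^{q-1}$. Suppose that it does not span. Choose $q-1$ independent vectors, each in this set or a unit vector, whose span contains the set. Their cofactors form a non-zero integer vector $v=v(s)$ that is orthogonal to $\mathcal K_s(K,2n)$ and has $\|v\|\le K^{q-1}$.

Put $J=\lfloor n/K^q\rfloor$ and $s'=s+jv$, where $|j|\le J$. For $|k|\le K$, we have $|k\cdot(s'-s)|\le n$. Hence
$$\text{either }k\cdot s'=k\cdot s,\text{ or both have the same sign and absolute value above }n. \tag{A.12}$$
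In particular, the entries of $s'$ are positive and ordered like those of $s$. Different $j$ thus give different sets of lags.

Take $\mu=0$. By (A.1), the observed vector is $\Psi\boldsymbol\varepsilon+z$, where $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$ and
$$z_t=\sum_{k:\,k\cdot s\ge t}\psi_b(k)\varepsilon_{t-k\cdot s}.$$
The vector $z$ depends only on errors with non-positive indices. The matrix $\Psi^{-1}$ has ones on the diagonal and $-b_i$ on the $s_i$th subdiagonal when $s_i<n$. By (A.12), it is the same for $s$ and $s'$.

Let $\tilde z$ keep only the terms with $|k|\le K/2$. By (A.12), the retained pairs $(t,k)$ are the same for $s$ and $s'$. Two pairs $(t,k)$ and $(t',k')$ use the same error exactly when $(k-k')\cdot s=t-t'$, and by (A.12) this is also unchanged. Hence $\tilde z$ has the same law under both lag vectors.

A density $g$ of bounded variation satisfies $\int|g(x+d)-g(x)|dx\le C|d|$. Conditioning on the past errors, we see that the total variation distance between $\Psi\boldsymbol\varepsilon+z$ and $\Psi\boldsymbol\varepsilon+\tilde z$ is at most
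$$C\,\mathbb E|\Psi^{-1}(z-\tilde z)|\le Cn(1-\eta)^{K/2}\le Cn^{-3}.$$
The same bound holds for $s'$, and the triangle inequality completes the proof. □

**Lemma 7.** *Let $q\ge3$, $K\asymp\log n$, $H\asymp n$ and $p\ge\sqrt n$. Let $s_1,\dots,s_q$ be independent and uniform on $\{1,\dots,p\}$. Then*
$$c_0\min(1,x_n)-o(1)\le\mathbf P\{\mathcal K_s(K,H)\text{ does not span }\mathbb R^q\}\le Cx_n.$$

**Proof:** By Mahler's transference theorem, the last successive minimum of a symmetric convex body times the first minimum of its polar is at most $q!$ (Cassels, 1959, Chapter VIII). The polar of $\{x:|x|\le K,\,|x\cdot s|\le H\}$ is the convex hull of $\{w:\|w\|\le1/K\}$ and $\pm s/H$. If $\mathcal K_s(K,H)$ does not span, there is therefore a non-zero integer vector
$$v=ts+w,\qquad |t|\le q!/H,\qquad \|w\|\le q!/K\le1/2.$$
Let $j=\|v\|=|v_l|$. Then $|t|\ge j/(2p)$, so $j\le2q!\,p/H$ and $|s_i-s_lv_i/v_l|\le4q!\,p/(Kj)$ for all $i$. The last bound exceeds one, so for given $v$ this event has probability at most $C(Kj)^{1-q}$. There are $O(j^{q-1})$ vectors with $\|v\|=j$. Summing over $j$ gives the upper bound.

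For the lower bound, put $d=q-1$, $\delta=1/(4K)$ and $V=\lfloor p/(5H)\rfloor$. We may assume $V\ge1$, since otherwise $x_n=o(1)$. With probability at least $2^{-q}$, the entry $s_q$ is largest and is at least $p/2$. Given this event and $s_q$, we can write $s_i=\lceil s_q\vartheta_i\rceil$ for $i\le d$, where $\vartheta$ is uniform on $(0,1]^d$.

Let $Z$ count the integers $1\le j\le V$ for which every entry of $j\vartheta$ is within $\delta$ of an integer. For such $j$, we have $js/s_q=v+w$, where $v\ne0$ is an integer vector and $\|w\|\le\delta+2V/p\le1/(2K)$. Every $k\in\mathcal K_s(K,H)$ then satisfies $|k\cdot v|\le2/5+1/2<1$, so $k\cdot v=0$. Thus $Z>0$ implies that the set does not span.

We have $\mathbb EZ=V(2\delta)^d$. For $i\le j$ with greatest common divisor $g$, the probability that both $i\vartheta_1$ and $j\vartheta_1$ are within $\delta$ of integers is at most $8\delta^2+2\delta g/j$. To see this, reduce to $g=1$. The differences between the centers of the two families of arcs then run once through the multiples of $1/(ij)$ modulo one. So at most $4\delta j+1$ pairs of arcs meet, each in length at most $2\delta/j$.

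Since $d\ge2$,
$$\sum_{i\le j\le V}(g/j)^d\le\sum_{j\le V}\sum_{l\mid j}\frac1l\le2V.$$
Therefore $\mathbb EZ^2\le C(V^2\delta^{2d}+V\delta^d)$, and $\mathbf P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c_0\min(1,V\delta^d)$. Finally, $V\delta^d\asymp x_n$. □

**Proof of Theorem 3:** Sampling the lags with or without replacement changes probabilities by $O(1/p)$. For each $k\ne0$, the event $k\cdot s=0$ has probability $O(1/p)$. Hence (L1) fails with probability $(\log n)^{O(1)}/p=o(1)$, and (a) follows from Theorem 1 and Lemma 7.

For (b), use $K$, $J$ and $v(s)$ from the proof of Theorem 2. Let $\mathcal N$ be the set of lag vectors in $\{1,\dots,p\}^q$ for which $\mathcal K_s(K,2n)$ does not span. Let $g(s)$ be the success probability of $\tilde{\mathcal S}$ under $s$. The events of selecting different sets are disjoint, so for $s\in\mathcal N$,
$$\sum_{|j|\le J}g\{s+jv(s)\}\le1+(2J+1)n^{-2}\le2. \tag{A.13}$$

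Fix $v$. The cube $\{1,\dots,p\}^q$ consists of at most $|v|p^{q-1}$ maximal progressions with difference $v$. Cut them into at most $p^q/J+|v|p^{q-1}$ blocks of at most $J$ consecutive terms. By (A.13), in each block the sum of $g(s)$ over those $s\in\mathcal N$ with $v(s)=v$ is at most two. There are $(\log n)^{O(1)}$ possible vectors $v$, so
$$p^{-q}\sum_{s\in\mathcal N}g(s)\le(\log n)^{O(1)}(1/J+1/p)=o(1).$$
Hence $\mathbf P(\tilde{\mathcal S}\ne\mathcal S)\ge\mathbf P(s\in\mathcal N)-o(1)$, and Lemma 7 gives the stated bound. If $x_n\to\infty$, then $\|s\|>2qnK^{q-1}$ with probability tending to one, so $\mathbf P(s\in\mathcal N)\to1$. □

**Proof of Theorem 4:** Write $\gamma=\gamma_{s,b}$. The Yule–Walker equations are
$$\gamma(h)=b_1\gamma(h-s_1)+b_2\gamma(h-s_2)+\sigma^2I(h=0),\qquad h\ge0.$$
For $0\le h<s_2$, substitute the equation at $s_2-h$ into the equation at $h$. This gives
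$$(1-b_2^2)\gamma(h)=b_1\gamma(h-s_1)+b_1b_2\gamma\{h-(s_2-s_1)\}+\sigma^2I(h=0).$$
These are the Yule–Walker equations of $(s',b',\sigma')$ for $0\le h<s_2$, and they involve only $\gamma(0),\dots,\gamma(s_2-1)$. Since $|b'|=|b_1|/(1-|b_2|)<1$, contraction in the maximum norm shows that their solution is unique. The two Gaussian samples therefore have the same covariance matrix.

The map $s\mapsto s'$ is injective and changes the set of lags. So the error probabilities of any selector under $(b,\sigma)$ and $(b',\sigma')$ sum to at least $\mathbf P(s_1<s_2,\ s_2\ge n,\ s_2\ne2s_1)$. This is bounded away from zero when $\liminf p/n>1$. □
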